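# When does ridgeBART memorize noise? A sharp threshold for cosine leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

The ridgeBART model replaces the constant leaves of Bayesian Additive Regression Trees with small neural networks, whose activation function is chosen by the user. We show that this choice decides whether the posterior tolerates heteroscedastic noise. With ReLU or tanh leaves, the posterior is consistent for every variance function bounded away from zero and infinity. With cosine leaves, it is consistent if and only if the largest variance is at most $1+\nu/(Dp)$ times the average variance. Here $p$ is the number of covariates, $D$ is the number of ridge functions per leaf, and $\nu$ is the degrees of freedom of the frequency prior. Beyond this threshold, large ensembles absorb exactly the noise variance above an explicit level. We also find the threshold when frequency scales are capped at any power of the sample size. The proofs show that a fixed number of cosines can compress noise at nearly Shannon's Gaussian rate.

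## 1 Introduction

### 1.1 Motivation: Choosing an activation function

Suppose that five covariates are uniform on the unit cube and that the noise is Gaussian, with standard deviation 1 on one half of the cube and 3 on the other. An analyst who fits a constant-variance model to such data expects miscalibrated intervals. They also expect to recover the regression function, because the conditional mean minimizes squared error whatever the variance may be.

Suppose further that the analyst uses ridgeBART (Yee, Ghosh and Deshpande, 2024), an extension of Bayesian Additive Regression Trees (BART; Chipman et al., 2010) in which each leaf outputs a sum of terms $\beta\varphi(\omega^\top x+b)$. Yee et al. compare the cosine, tanh and ReLU activations $\varphi$ by accuracy and speed. Their theory assumes constant variance and treats all smooth non-polynomial activations alike.

Does the activation matter when the noise model is wrong? In the example above, with the recommended $D=1$ and $\nu=3$, the ReLU and tanh posteriors converge to the truth. The cosine posterior does not. With many trees, it assigns about half of the noise variance to the regression function, however much data we collect.

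### 1.2 Our Contribution

We determine exactly when this happens. If $v$ is the variance function and $\bar v$ is its average, then cosine ridgeBART is consistent if and only if

$$
\frac{\operatorname{ess\,sup}v}{\bar v}\le 1+\frac{\nu}{Dp}. \tag{1}
$$

The criterion is the same for every continuous regression function and every number of trees $M\ge2$. When it fails, we identify the size and location of the error for large $M$.

The failure does not require enormous frequencies. If the frequency scale is capped at $n^\chi$ for any $0<\chi\le1$, then (1) remains the exact criterion with $p-1$ in place of $p$. Cosine leaves can also fail under constant variance, for instance with uniform noise and sufficiently many covariates. Under heteroscedastic Gaussian noise, a light-tailed prior on the frequency scale restores consistency.

Section 2 reviews the model and earlier work, and Section 3 explains how cosines compress noise. Section 4 states the theorems, which Section 5 illustrates. Section 6 discusses what remains open. All proofs are in Appendix A.

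## 2 A review of ridgeBART and misspecified posteriors

### 2.1 The ridgeBART model

As in the theory of Yee et al., the trees and the ridge functions use the same covariates $x\in[0,1]^p$. The working model is $y\sim\mathcal N(f(x),\sigma^2)$, where $f$ is a sum of $M$ trees. Each tree partitions the cube into boxes and, on leaf $\ell$, outputs

$$
\sum_{j=1}^D\beta_{\ell,j}\,\varphi(\omega_{\ell,j}^\top x+b_{\ell,j}).
$$

**The tree prior.** The trees are independent. A node at depth $k$ splits with probability $0.95(1+k)^{-2}$, using a uniformly chosen coordinate and a cutpoint that is uniform on the corresponding side of its box.

**The leaf prior.** Each leaf independently draws one precision $\rho_\ell\sim\text{Gamma}(\nu/2,\nu\lambda/2)$. We call $R_\ell=\rho_\ell^{-1/2}$ its *scale*. Given $R_\ell$, the weights are independent, with $\omega_{\ell,j}\sim\mathcal N(0,R_\ell^2I_p)$ and $\beta_{\ell,j}\sim\mathcal N(0,\tau^2)$. Offsets are uniform on $(0,2\pi)$ for the cosine and standard normal otherwise. The density of $R_\ell$ at $t\ge1$ is of order $t^{-\nu-1}$. Finally, $\sigma^2$ has an independent inverse gamma prior.

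### 2.2 Posteriors under the wrong noise model

The main regression theorems for BART and its extensions assume Gaussian noise of constant variance (Ročková and Saha, 2019; Jeong and Ročková, 2023; Yee et al., 2024; Heo and Jeong, 2026). Pratola et al. (2020) handle heteroscedasticity by modeling the variance with a second ensemble.

Kleijn and van der Vaart (2006) and De Blasi and Walker (2013) give general sufficient conditions for consistency under misspecification. In the other direction, Grünwald and Langford (2007) construct a classification problem on which Bayes is inconsistent. Zhu and Srebro (2025) find the exact limiting error of a related description-length rule, in the worst case over priors. Closest to our question, Grünwald and van Ommen (2017) show by simulation that heteroscedasticity can make Bayesian linear model averaging overfit. Our results give a necessary and sufficient condition for a specific prior proposed for routine use.

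## 3 Compressing noise with cosine leaves

**Motivation for Equation (1).** A leaf with scale $R$ can choose among roughly $R^p$ distinguishable frequencies. If its noise variance is $v$, the best of them removes about $2vp\log R$ from the residual sum of squares. With $\sigma^2\approx\bar v$, its $D$ units therefore gain $(v/\bar v)Dp\log R$ in log-likelihood. The prior charges $\nu\log R$ for the shared scale and $p\log R$ to single out each frequency. The gain exceeds the cost exactly when (1) fails.

This calculation is only a heuristic. To change the fit appreciably, $\log R$ must be proportional to the number of observations in the leaf, and then the exponentially many candidate cosines cannot be orthogonal. We make it rigorous by describing how the phases of well-chosen cosines depend on the noise.

**Definition 1 (Channel).** Let $(x,\varepsilon)\sim\mu$. A *channel* with $J$ steps, degree $k_0$ and bound $A$ consists of weights $|\beta_j|\le A$ and measurable functions of $\varepsilon$ and angles $u_j\in\mathbb R/2\pi\mathbb Z$,

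$$
h_j=1+\sum_{k=1}^{k_0}\alpha_{jk}(\varepsilon,u_1,\dots,u_{j-1})\cos(ku_j)\in[1/A,A],\qquad j=1,\dots,J.
$$

Given $\varepsilon$, draw $U_1,\dots,U_J$ successively with conditional densities $h_j/(2\pi)$. The *information* at step $j$ is $I_j=\mathbb E\log h_j\ge0$. The *distortion* is $\Delta=\mathbb E(\varepsilon-\sum_j\beta_j\cos U_j)^2$.

For independent copies $x,x'$ under $\mu$, let $c_\mu(R)=\mathbb E\exp(-R^2|x-x'|^2/2)$. Its reciprocal counts the distinguishable frequencies at scale $R$. If $x$ has a bounded density, then $c_\mu(R)\lesssim R^{-p}$.

**Lemma 1.** *Fix a channel, suppose $\mathbb E\varepsilon^4\le A$, and let $r\ge\max_jI_j+\eta$ with $\eta>0$. Let $R_1,\dots,R_J$ be scales, possibly random and dependent, with $c_\mu(R_j)\le e^{-mr}$. Given the scales, draw $\omega_j\sim\mathcal N(0,R_j^2I_p)$ and uniform $b_j$ independently, and call their joint law $G$. Then, with probability at least $1-\delta_m$ over $m$ independent draws $(x_i,\varepsilon_i)$ from $\mu$,*

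$$
G\Big\{\frac1m\sum_{i=1}^m\Big(\varepsilon_i-\sum_{j=1}^J\beta_j\cos(\omega_j^\top x_i+b_j)\Big)^2\le\Delta+\eta\Big\}\ge\tfrac12e^{-mJr}.
$$

*Here $\delta_m\to0$ depends only on $(A,J,k_0,\eta)$.*

**Lemma 2.** *Suppose $s_0=\mathbb E\varepsilon^2\ge1/A$ and $\mathbb E\varepsilon^4\le A$, and let $T>0$. There are $C,\gamma_0>0$, depending only on $(A,T)$, with the following property. For $\gamma\le\gamma_0$ and $J\le T/\gamma$, some $J$-step channel of degree one has $h_j\in[\frac12,\frac32]$, $\beta_j^2\le2s_0$, and*

$$
I_j\le\gamma/2+C\gamma^2,\qquad \Delta\le s_0e^{-J(\gamma-C\gamma^2)}.
$$

Thus total information $I$ reduces the noise variance by a factor of about $e^{-2I}$, which is the Gaussian distortion-rate function (Cover and Thomas, 2006, Chapter 10).

Lemma 1 is a soft-covering lemma in the sense of Wyner (1975) and Cuff (2013). The small steps in Lemma 2 follow the idea of successive refinement, as in the sparse regression codes of Venkataramanan et al. (2014). Those works use independently drawn codewords. Here every codeword is a function of the same design points. The main step is to show that the design can be reused for each new cosine without raising the frequency scale.

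## 4 Theoretical Results

**Setting and notation.** We observe independent pairs $(x_i,y_i)$ with $y_i=f_0(x_i)+\varepsilon_i$. We write $\|\cdot\|_n$ for the empirical $L^2$ norm, $\Pi(\cdot\mid\mathbf y)$ for the posterior and $\hat f$ for the posterior mean. Posterior limits are in probability as $n\to\infty$. We assume the following about the data.

- **(A1)** The $x_i$ have a law $Q$ on $[0,1]^p$ whose density is bounded away from zero and infinity.
- **(A2)** The function $f_0$ is continuous.
- **(A3)** $\varepsilon_i\mid x_i\sim\mathcal N(0,v(x_i))$, where $v$ is measurable and bounded away from zero and infinity.

Let $\bar v=\mathbb E\varepsilon_i^2$ and $v_{\max}=\operatorname{ess\,sup}v$, and let $\|\cdot\|_Q$ be the $L^2(Q)$ norm. We use the prior of Section 2.1 with two conventions.

- **(P1)** $M\ge2$, and the hyperparameters do not depend on $n$ or on the data.
- **(P2)** Each scale is conditioned on $R_\ell\le n^\chi$, where $\chi\in(0,\infty]$. The original prior is the case $\chi=\infty$.

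Define

$$
p_\chi=p-\min(1,1/\chi),\qquad \kappa=\frac{\nu}{Dp_\chi}\in(0,\infty].
$$

**Definition 2.** The posterior is *consistent* if $\Pi(\|f-f_0\|_n+|\sigma^2-\bar v|>\eta\mid\mathbf y)\to0$ for every $\eta>0$. It *overfits* if, for some $c>0$,

$$
\Pi\big(\|f-f_0\|_n\ge c,\ \|f-f_0\|_Q\ge c,\ \sigma^2\le\bar v-c\mid\mathbf y\big)\to1
\quad\text{and}\quad
\mathbb P(\|\hat f-f_0\|_n\ge c)\to1.
$$

**Theorem 1.** *Assume (A1)–(A3) and (P1)–(P2), and let $\varphi=\cos$. If $v_{\max}\le(1+\kappa)\bar v$, the posterior is consistent. Otherwise it overfits.*

For $\kappa<\infty$, let $\theta$ be the unique positive solution of

$$
\theta=(1+\kappa)\int\min(v,\theta)\,dQ. \tag{2}
$$

**Theorem 2.** *In the setting of Theorem 1, suppose $\kappa<\infty$. For every measurable $B\subset[0,1]^p$ and $\eta>0$ there is $M_0$ such that, for each fixed $M\ge M_0$ and $\tau>0$, the posterior probability of*

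$$
\Big|\sigma^2-\int\min(v,\theta)\,dQ\Big|\le\eta,\qquad
\Big|\|(f-f_0)1_B\|_n^2-\int_B(v-\theta)_+\,dQ\Big|\le\eta \tag{3}
$$

*tends to one.*

A large ensemble is therefore accurate where $v\le\theta$ and has squared error $v-\theta$ elsewhere. This is the reverse water-filling allocation of rate-distortion theory, with the level set by the frequency prior through (2).

**Theorem 3.** *Assume (A1)–(A3) and (P1), with $\chi=\infty$. The posterior is consistent for every $v$ if $\varphi$ is the ReLU, tanh or sigmoid. The same holds for the cosine if the law of $R_\ell$ is replaced by any law on $(0,\infty)$ with all moments finite.*

The theory of Yee et al. lets $D$ grow with $n$. Our last result shows that cosine leaves then tolerate no heteroscedasticity at all. It also shows that they are sensitive to the shape of the noise.

**Theorem 4.** *Assume (A1), (A2) and (P1), with $\varphi=\cos$ and $\chi=\infty$. The posterior overfits in each of the following cases.*

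*(a) Assumption (A3) holds, $v$ is not almost everywhere constant, and $D$ is replaced by $D_n\to\infty$ with $D_n\log n=o(n)$.*

*(b) The noise is independent of $x$, has mean zero and a bounded density with bounded support, and satisfies $\mathbb E\varepsilon^4<3\bar v^2$. The dimension $p$ exceeds a constant depending only on $\nu$ and the noise law.*

The proofs compare two bounds. Lemmas 1 and 2 bound the marginal likelihood from below (Appendix A.2). A fractional moment bounds the contribution of all $(f,\sigma)$ that violate (3) from above (Appendix A.3). The second bound sums powers of prior probabilities over small cells, a device of Walker (2004) and De Blasi and Walker (2013). For cosine leaves, every power above $1/(1+\kappa)$ is available, and at that power the two bounds meet.

## 5 Examples

The table gives the largest ratio $v_{\max}/\bar v$ that cosine ridgeBART tolerates when $\nu=3$.

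| | $D=1$ | $D=5$ | $D=10$ |
|---|---|---|---|
| $p=2$, no cap | 2.5 | 1.3 | 1.15 |
| $p=5$, no cap | 1.6 | 1.12 | 1.06 |
| $p=5$, cap with $\chi\le1$ | 1.75 | 1.15 | 1.075 |

Take $p=5$, $D=1$ and uniform covariates. If the noise standard deviation is $1+x_1$, the ratio is $12/7>1.6$, so the uncapped posterior overfits.

In the example of Section 1.1, $\bar v=5$ and the ratio is $1.8$, so the posterior overfits under every cap. Without a cap, (2) gives $\theta=4$. For large $M$, both $\sigma^2$ and $\|f-f_0\|_n^2$ are then close to $2.5$, and nearly all of the error lies in the noisier half of the cube.

## 6 Discussion

Three features of ridgeBART combine to produce (1). Trees isolate the noisy regions, cosines compress the noise found there, and a heavy-tailed scale shared within each leaf makes that compression affordable. Theorem 3 suggests a simple change, such as a log-normal prior on the scale.

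Our results concern the exact posterior under a Gaussian working likelihood with fixed hyperparameters. They do not cover probit models, nor do they say how long a sampler takes to find the overfitting configurations. We have not determined contraction rates below the threshold, or the exact error above it for small $M$.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line.

### A.1 Compression with cosines

**Proof of Lemma 1.** We first treat the scales as fixed. All constants and $o(1)$ terms depend only on $(A,J,k_0,\eta)$. Write $W=(x,\varepsilon)$ and $\xi_j=(\omega_j,b_j)$.

**Step 1: One cosine.** Let $\pi$ be a law with $d\pi/d\mu\le A^{2J}$, and let $\xi=(\omega,b)$ be drawn at one of the given scales $R$. Consider

$$
h_\xi(W)=1+\sum_{k\le k_0}\alpha_k(W)\cos\big(k(\omega^\top x+b)\big)\in[1/A,A].
$$

Positivity implies $|\alpha_k|\le2$. Let $\pi_\xi$ be the probability law proportional to $h_\xi\pi$. Suppose that $\mathbb E_{\pi_\xi}\log h_\xi\le r-3\eta/4$ with probability $1-o(1)$ over $\xi$. We claim that

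$$
\big\|\mathbb E_\xi\,\pi_\xi^{\otimes m}-\pi^{\otimes m}\big\|_{\rm TV}=o(1). \tag{4}
$$

For bounded $F$, integrating over $b$ and then $\omega$ gives

$$
\mathbb E_\xi\Big(\mathbb E_\pi\big[F(W)\cos(k(\omega^\top x+b))\big]\Big)^2
=\tfrac12\mathbb E_{\pi\otimes\pi}\big[F(W)F(W')e^{-k^2R^2|x-x'|^2/2}\big]
\le C\|F\|_\infty^2e^{-mr}.
$$

Hence, whenever $|F|\le A$,

$$
\mathbb P_\xi\big(|\mathbb E_\pi[F(h_\xi-1)]|>m^{-2}\big)\le Cm^4e^{-mr}. \tag{5}
$$

Call $\xi$ good if $|\mathbb E_\pi h_\xi-1|\le m^{-2}$ and $\mathbb E_{\pi_\xi}\log h_\xi\le r-3\eta/4$. By (5), $\xi$ is good with probability $1-o(1)$. Let $\Lambda_\xi=\prod_{i\le m}h_\xi(W_i)$ if $\xi$ is good and this product is at most $e^{m(r-\eta/2)}$. Set $\Lambda_\xi=0$ otherwise, and put $Y=\mathbb E_\xi\Lambda_\xi$. Chebyshev's inequality for $\sum_i\log h_\xi(W_i)$ under $\pi_\xi^{\otimes m}$ shows that $\mathbb EY=1+o(1)$ under $\pi^{\otimes m}$.

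Now fix a good $\xi$ and apply (5) to an independent $\xi'$, with $F=h_\xi$. Outside a set of $\xi'$ of probability $Cm^4e^{-mr}$,

$$
\mathbb E\Lambda_\xi\Lambda_{\xi'}\le(\mathbb E_\pi h_\xi h_{\xi'})^m\le(1+2m^{-2})^m.
$$

On that set, the truncation gives $\mathbb E\Lambda_\xi\Lambda_{\xi'}\le Ce^{m(r-\eta/2)}$. Thus $\mathbb EY^2\le1+o(1)$, and $Y\to1$ in $L^2$. The mixture in (4) has density at least $(1+m^{-2})^{-m}Y$ with respect to $\pi^{\otimes m}$, which proves (4).

**Step 2: Equidistribution.** Let $u(x)=(\omega_j^\top x+b_j)_{j\le J}$ modulo $2\pi$, and suppose $|F(\varepsilon,u)|\le C(1+\varepsilon^2)$. The $G$-mean of $\mathbb E_\mu F(\varepsilon,u(x))$ is $\mathbb EF(\varepsilon,U^\circ)$, where $U^\circ$ is uniform and independent of $\varepsilon$. Its $G$-variance is

$$
\mathbb E_{\mu\otimes\mu}\operatorname{Cov}_G\big(F(\varepsilon,u(x)),F(\varepsilon',u(x'))\big).
$$

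Given $x,x'$, the vector $u(x)$ is uniform and independent of $u(x)-u(x')$. The latter has independent wrapped normal coordinates with scales $R_j|x-x'|$. These scales diverge in probability because $c_\mu(R_j)\le e^{-m\eta}$. So the total variation distance between $(u(x),u(x'))$ and two independent uniform vectors tends to zero in probability. By Cauchy–Schwarz and $\mathbb E\varepsilon^4\le A$, the variance is $o(1)$.

**Step 3: Iteration.** Let $\mu_j$ be the probability law proportional to $\prod_{k\le j}h_k(\varepsilon,u(x))\,\mu$. It depends on $\xi_1,\dots,\xi_j$ and satisfies $A^{-2J}\le d\mu_j/d\mu\le A^{2J}$. By Step 2, with $G$-probability $1-o(1)$ all normalizing constants are $1+o(1)$, and

$$
\mathbb E_{\mu_j}\log h_j=I_j+o(1),\qquad
\mathbb E_{\mu_J}\log\frac{d\mu_J}{d\mu}=\sum_jI_j+o(1),
$$

$$
\mathbb E_{\mu_J}\Big(\varepsilon-\sum_j\beta_j\cos u_j(x)\Big)^2=\Delta+o(1).
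$$

By Markov's inequality, Step 1 applies with $\pi=\mu_{j-1}$ for all $(\xi_1,\dots,\xi_{j-1})$ outside a set of probability $o(1)$. Let $H=d\mu_J^{\otimes m}/d\mu^{\otimes m}$. Summing (4) over $j$ shows that $\int H\,dG\to1$ in $L^1(\mu^{\otimes m})$.

Let $E$ be the event that $H\le e^{mJr}$ and the empirical distortion is at most $\Delta+\eta$. Chebyshev's inequality gives $\int\mu_J^{\otimes m}(E^c)\,dG=o(1)$. Hence $\int H1_E\,dG\to1$ in $L^1(\mu^{\otimes m})$. This convergence is uniform in the scales, so it survives averaging over them. The lemma follows from $G(E)\ge e^{-mJr}\int H1_E\,dG$. ∎

**Proof of Lemma 2.** Let $[z]$ denote $z$ clipped to $[-\frac12,\frac12]$. Put $e_0=\varepsilon$, write $s_j=\mathbb Ee_j^2$, and define recursively

$$
t_j=\sqrt{2\gamma/s_{j-1}},\qquad \alpha_j=[t_je_{j-1}],\qquad h_j=1+\alpha_j\cos u_j,
$$

$$
\beta_j=\mathbb E(\alpha_je_{j-1})\ge0,\qquad e_j=e_{j-1}-\beta_j\cos U_j.
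$$

The first three conditional moments of $\cos U_j$ are $\alpha_j/2$, $1/2$ and $3\alpha_j/8$. Therefore $s_j=s_{j-1}-\beta_j^2/2$ and $\sum_j\beta_j^2\le2s_0$. Since $\alpha_j$ has the sign of $e_{j-1}$,

$$
\mathbb Ee_j^4\le\mathbb Ee_{j-1}^4+3\beta_j^2s_{j-1}+\beta_j^4.
$$

Summing gives $\mathbb Ee_j^4\le A+10s_0^2\le11A$ for all $j$. The inequalities $z^2-4z^4\le z[z]\le z^2$ now yield

$$
t_js_{j-1}-44At_j^3\le\beta_j\le t_js_{j-1}.
$$

The upper bound gives $s_j\ge(1-\gamma)s_{j-1}$, so $s_j\ge e^{-2T}/A$ when $\gamma\le\frac12$. Hence $t_j^2\le C\gamma$, and the lower bound gives $s_j\le(1-\gamma+C\gamma^2)s_{j-1}$.

Finally, $(1+z)\log(1+z)\le z+z^2/2-z^3/6+z^4/3$ for $|z|\le1$. Taking $z=\alpha_j\cos u$ and averaging over $u$ gives $I_j\le\mathbb E(\alpha_j^2/4+\alpha_j^4/8)\le\gamma/2+C\gamma^2$. ∎

### A.2 Lower bounds on the marginal likelihood

Let $L(f,\sigma)=\sigma^{-n}\exp\{-n\|y-f\|_n^2/(2\sigma^2)\}$ and $Z_n=\int L\,d\Pi$. For fixed $s>0$,

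$$
\sup_\sigma L(f,\sigma)=(e\|y-f\|_n^2)^{-n/2},\qquad
Z_n\ge\Pi(\|y-f\|_n^2\le s)\,(es)^{-n/2}e^{-o(n)}. \tag{6}
$$

The second bound follows by restricting to $\sigma^2\in[s,s+1/n]$. The true conditional noise density is bounded, and $\int L\,d\mathbf y=(2\pi)^{n/2}$. So for any parameter set $\mathcal S$ that depends only on the design,

$$
\mathbb E\Big[\int_{\mathcal S}L\,d\Pi\ \Big|\ x_1,\dots,x_n\Big]\le C^n\,\Pi(\mathcal S). \tag{7}
$$

We say that a level $\Gamma$ is *attained* if $\mathbb P(Z_n\ge e^{-n(\Gamma+\eta)})\to1$ for every $\eta>0$. Limits of attained levels are attained. Put $\bar\Gamma=\frac12\log(e\bar v)$.

**Lemma A1.** *In the settings of Theorems 1–4, $\bar\Gamma$ is attained. If a smaller level is attained, the posterior overfits.*

*Proof.* Choose a dyadic tree on whose leaves $f_0$ oscillates by less than $\eta$. Require the first tree to have this shape and nearby cutpoints. In each leaf, require one unit to have $\omega$ near zero and $\beta\varphi(b)$ near the local value of $f_0$, and the remaining units to be near zero. This tree is then uniformly within $2\eta$ of $f_0$. Require the other trees to be uniformly near zero.

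These events have prior probability bounded below for fixed $D$. In Theorem 4(a), their probability is at least $\exp\{-O(D_n\log D_n)\}=e^{-o(n)}$. Since $\|\varepsilon\|_n^2\to\bar v$, (6) shows that $\bar\Gamma$ is attained.

Suppose that $\Gamma<\bar\Gamma$ is attained, and choose $s<\bar v$ with $\frac12\log(es)>\Gamma$. By (6),

$$
\mathbb E\big[(1+\|y-f\|_n)\,1\{\|y-f\|_n^2>s\}\mid\mathbf y\big]\to0.
$$

The triangle and Jensen inequalities give the claims about $\|f-f_0\|_n$ and $\hat f$. The inverse gamma full conditional of $\sigma^2$ gives the claim about $\sigma^2$.

For the population norm, suppose $\|f-f_0\|_Q^2\le\delta^3$. Then $B_f=\{|f-f_0|>\delta\}$ has $Q$-mass at most $\delta$, so it contains $\zeta n$ or more design points with probability at most $2^n\delta^{\zeta n}$. By (7) and Fubini's theorem, such $f$ have vanishing posterior mass once $\delta$ is small enough given $\zeta$. If $B_f$ contains fewer points, then

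$$
\|y-f\|_n\ge\|\varepsilon\|_n-\Big(\frac\zeta n\sum_i\varepsilon_i^4\Big)^{1/4}-\delta.
$$

For small $\zeta$ and $\delta$, this exceeds $\sqrt s$ with probability tending to one. These $f$ therefore have vanishing posterior mass as well. ∎

For a set $B$ of positive mass, write $v_B=Q(B)^{-1}\int_Bv\,dQ$.

**Lemma A2.** *In the setting of Theorem 1, suppose $\kappa<\infty$ and fix $T>0$. There are $C,\gamma_0$, depending only on $T$ and the bounds on $v$, with the following property. Partition $[0,1]^p$ into finitely many dyadic cubes $B$. Let $\gamma\le\gamma_0$, and choose integers $0\le N_B\le M-1$ with $N_BD\gamma\le T$. Then the following level is attained:*

$$
\frac12\log\Big(e\sum_BQ(B)v_Be^{-N_BD(\gamma-C\gamma^2)}\Big)
+(1+\kappa)\Big(\frac\gamma2+C\gamma^2\Big)\sum_BQ(B)N_BD. \tag{8}
$$

*Proof.* Suppose first that $\chi<\infty$. Take $C,\gamma_0$ from Lemma 2, fix small $\eta,\zeta>0$, and put

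$$
r=\gamma/2+C\gamma^2+\eta,\qquad m_n=(1-2\zeta)\chi p_\chi(\log n)/r.
$$

The first tree approximates $f_0$ as in Lemma A1. The other $M-1$ trees will fit the noise.

**Step 1: Thin leaves.** Cut each $B$ along the first coordinate into $\lceil nQ(B)/m_n\rceil$ slabs of equal $Q$-mass. There are $K=O(n/\log n)$ slabs, each of width comparable to $(\log n)/n$. Represent this partition by a tree that is balanced within each cube. Require each of the $M-1$ trees to have the same shape and split coordinates, with every cutpoint within $1/n$ of its target.

The depth is $O(\log n)$, so the shape and coordinates have probability $\exp\{-O(K\log\log n)\}$. The cutpoint at a node spanning $j$ slabs is acceptable with probability at least $c/(j\log n)$, and $\sum_{\rm nodes}\log j=O(K)$ in a balanced tree. Each of the finitely many dyadic cuts is acceptable with probability at least $c/n$. The whole requirement therefore has probability $e^{-o(n)}$.

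Only $O_P(K)$ design points lie within $1/n$ of a target cut. All outputs below are uniformly bounded, so we may compute $\|y-f\|_n$ using the target partition, with error $o_P(1)$.

**Step 2: Compression within a slab.** Let $\mu$ be the law of $(x,\varepsilon)$ given that $x$ lies in a slab $S\subset B$. For $R\in[n^\chi/2,n^\chi]$, integrating one coordinate at a time gives

$$
c_\mu(R)\lesssim R^{-(p-1)}\min(1,n/R)\lesssim n^{-\chi p_\chi}.
$$

With probability $1-o(1)$, the number $m$ of points in $S$ lies within $(1\pm\zeta)m_n$. In that case $c_\mu(R)\le e^{-mr}$ for large $n$.

Condition on which points lie in $S$, and apply Lemmas 1 and 2 to the $J=N_BD$ units supplied by $N_B$ trees. Call $S$ successful if its count is in range and the conclusion of Lemma 1 holds. Uniformly over slabs, success has probability $1-o(1)$.

On a successful slab, require the $N_B$ scales to lie in $[n^\chi/2,n^\chi]$ and the inner weights to lie in the set given by Lemma 1. Require the outer weights to be within $\eta/(MD)$ of those of the channel. The prior probability of this is at least

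$$
c\,n^{-\chi\nu N_B}e^{-mJr}\ge c\exp\Big\{-\frac{(1+\kappa)m_nJr}{1-2\zeta}\Big\}.
$$

Require all remaining outer weights in these trees, including those on unsuccessful slabs, to be within $\eta/(MD)$ of zero. The constant factors multiply to $e^{-O(K)}=e^{-o(n)}$.

**Step 3: Combining the slabs.** By Cauchy–Schwarz, the unsuccessful slabs contain $o_P(n)$ points, and so they contribute $o_P(n)$ to $\sum_i\varepsilon_i^2$. With the channel's exact outer weights, a successful slab has residual sum of squares at most $m(v_Se^{-J(\gamma-C\gamma^2)}+\eta)$. The law of large numbers gives

$$
\|y-f\|_n^2\le\sum_BQ(B)v_Be^{-N_BD(\gamma-C\gamma^2)}+O(\eta)+o_P(1).
$$

Multiply the prior probabilities, apply (6), and let $\eta,\zeta\downarrow0$ to obtain (8).

For the uncapped prior, this construction is valid with every large finite $\chi$. Letting $\chi\to\infty$ completes the proof. ∎

### A.3 Upper bounds by fractional moments

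For any $\pi>0$, nodes beyond some fixed depth split with probability at most $\pi$. A subtree rooted there has $k$ leaves with probability at most $(4\pi)^{k-1}$. The total number $K$ of leaves therefore has all exponential moments. Hence we can fix $k_n=o(n)$ such that

$$
n^{-1}\log\Pi(K>k_n)\to-\infty. \tag{9}
$$

Let $\mathcal S_n=\{K\le k_n,\ \|f-f_0\|_n\le3\sqrt{\bar v}\}$. Call the prior *$a$-summable* if some sequence $\eta_n\to0$ has the following property. For every design and every $\delta\in(0,1)$, the set $\mathcal S_n$ can be partitioned into cells $\mathcal A$ of $\|\cdot\|_n$-diameter at most $\delta$ with

$$
\sum_{\mathcal A}\Pi(\mathcal A)^a\le(2/\delta)^{n\eta_n}.
$$

**Lemma A3.** *The prior in Theorem 1 is $a$-summable for $1/(1+\kappa)<a<1$. The priors in Theorem 3 are $a$-summable for all $0<a<1$.*

*Proof.* A tree's shape, split coordinates and leaf counts determine its assignment of design points to leaves. The number of these choices for the ensemble is at most

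$$
\Big[(4p)^{k_n}\binom{n+k_n}{k_n}\Big]^M=e^{o(n)}.
$$

Fix one choice. The leaf parameters remain independent. For at most $k_n$ nonnegative numbers $z_\ell$ with sum at most $n$, the AM–GM inequality gives

$$
\prod_\ell(1+z_\ell)\le(1+n/k_n)^{k_n}=e^{o(n)}. \tag{10}
$$

**Cosine.** Let the bounding box of the design points in a leaf have sides $l_1,\dots,l_p$ and volume $V$, all zero for an empty leaf. Divide the leaf's parameters into pieces indexed by $(k,t)$. Here $R\in(2^{k-1},2^k]$, or $R\le1$ when $k=0$, and

$$
t=\lceil\max(\|\beta\|_\infty,2^{-k}\|\omega\|_\infty)\rceil.
$$

Such a piece has probability at most $C2^{-k\nu}e^{-ct^2}$.

Parametrize each unit by $\beta$, $\omega$ and its phase at a corner of the box. Use grids of mesh $c\delta$ for $\beta$, $c\delta/t$ for the phase, and $c\delta/(tl_i)$ for the $i$th coordinate of $\omega$. This divides the piece into

$$
N\le(Ct/\delta)^C\prod_i\max(1,2^kl_i)^D
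$$

cells, each of supremum diameter at most $\delta/M$ on the box. Since $2^k\le2n^\chi$,

$$
\prod_i\max(1,2^kl_i)\le2^{k(p-1)}\max(1,2^kV)\le C2^{kp_\chi}(1+nV).
$$

By concavity, the cells of a piece contribute at most $N^{1-a}\Pi(\text{piece})^a$. Summing over pieces bounds the leaf's contribution by

$$
(C/\delta)^C(1+nV)^D\sum_{k\ge0}2^{k\{Dp_\chi(1-a)-\nu a\}}.
$$

The series converges when $a>1/(1+\kappa)$. The volumes sum to at most one in each tree, so multiplying over leaves and using (10) proves the claim. If $R$ has all moments, the same argument applies with arbitrarily large $\nu$.

**Tanh and sigmoid.** A bounded monotone transformation of the affine functions is a bounded VC-subgraph class. Its $L^2(P)$ covering numbers are at most $(C/\delta)^C$, uniformly over probability measures $P$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). Take $P$ to be the empirical law within a leaf. Units with $t-1\le|\beta|<t$ then need at most $(Ct/\delta)^C$ cells of diameter $\delta/(MD)$, each of probability at most $Ce^{-ct^2}$. Summing over $t$ and multiplying over units gives $(C/\delta)^{Ck_n}$.

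**ReLU.** A unit in a leaf with $n_\ell$ points has at most $(n_\ell+1)^{p+1}$ activation patterns. By (10), there are $e^{o(n)}$ joint patterns. For each, the fitted values lie in a linear space of dimension at most $D(p+1)k_n$. The bounded part of that space lying in $\mathcal S_n$ needs at most $(C/\delta)^{Ck_n}$ cells. ∎

For $a\in(0,1)$, define $\theta_a$ by $\int\min(v/\theta_a,1)\,dQ=a$. As a function of $\theta$, this integral is continuous and, once below one, strictly decreasing to zero. So $\theta_a$ is unique and continuous in $a$. Put

$$
s_a=a\theta_a=\int\min(v,\theta_a)\,dQ,\qquad
\Gamma_a=\frac12\log(es_a)+\frac1{2a}\int\log_+\frac v{\theta_a}\,dQ.
$$

**Lemma A4.** *Fix $a_0\in(0,1)$, a measurable set $B$ and $\eta>0$. Let $\mathcal N_\eta$ be the set (3) with $\theta=\theta_{a_0}$. There is $c_*>0$, depending only on $(Q,v,a_0,B,\eta)$, with the following property. If a prior from Theorem 1 or 3 is $a$-summable for all $a\in(a_0,1)$ and attains $\Gamma_{a_0}+c_*$, then $\Pi(\mathcal N_\eta\mid\mathbf y)\to1$.*

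*Proof.* Since $\bar\Gamma$ is attained, (6), (7) and (9) show that the posterior concentrates on $\mathcal S_n$. It also concentrates on $\sigma\le2\sqrt{\bar v}$, because otherwise $L\le(4\bar v)^{-n/2}$. It remains to bound

$$
X=\int_{\mathcal S_n\cap\{\sigma\le2\sqrt{\bar v}\}\cap\mathcal N_\eta^c}L\,d\Pi.
$$

**Step 1: A Gaussian identity.** Fix $a$ slightly above $a_0$ and condition on the design. Write

$$
v_i=v(x_i),\qquad t_i=\min(v_i/\theta_a,1),\qquad w_i=\max(v_i/\theta_a,1),\qquad S=\sum_i\frac{t_i\varepsilon_i^2}{2v_i}.
$$

For fixed $(f,\sigma)$, put $g_i=(f-f_0)(x_i)$, $z=s_a/\sigma^2$ and $q_i=1-t_i+t_iz$. In the product of $L^ae^S$ with the noise density, the exponent of the $i$th factor is

$$
-\frac12\Big\{\frac{z(\varepsilon_i-g_i)^2}{\theta_a}+\frac{(1-t_i)\varepsilon_i^2}{v_i}\Big\}.
$$

Its precision is $w_iq_i/v_i$, because $w_i>1$ only when $t_i=1$. Completing the square shows that, for any event $\Omega$,

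$$
\mathbb E[L^ae^S1_\Omega]=P_n\,e^{-n\Psi}\,\widetilde{\mathbb P}(\Omega), \tag{11}
$$

where

$$
P_n=s_a^{-na/2}\prod_iw_i^{-1/2},\qquad
\Psi=\frac1{2n}\sum_i\Big\{\log q_i-a\log z+\frac{z(1-t_i)g_i^2}{\theta_aq_i}\Big\}.
$$

Under $\widetilde{\mathbb P}$, the $\varepsilon_i$ are independent $\mathcal N(t_izg_i/q_i,\ t_i\theta_a/q_i)$. Under the true law, the law of large numbers gives

$$
P_ne^{-S}=\exp\{-na\Gamma_a+o_P(n)\}. \tag{12}
$$

From now on, take $\Omega=\{|\|\varepsilon1_B\|_n^2-\int_Bv\,dQ|\le\eta/4\}$. Its true probability tends to one.

**Step 2: A penalty outside $\mathcal N_{\eta/2}$.** We claim that some $c_1>0$, the same for all $a$ near $a_0$, has the following property. With probability tending to one over the design,

$$
e^{-n\Psi}\,\widetilde{\mathbb P}(\Omega)\le e^{-c_1n(1+|\log\sigma|)} \tag{13}
$$

for all $(f,\sigma)\notin\mathcal N_{\eta/2}$ with $\|g\|_n\le3\sqrt{\bar v}$ and $\sigma\le3\sqrt{\bar v}$.

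Since $q_i\ge t_iz$, we have $2\Psi\ge(1-a)\log z-C$. This proves (13) for large $z$. The remaining $z$ lie in a compact subset of $(0,\infty)$, on which, uniformly,

$$
\frac1n\sum_i(\log q_i-a\log z)\to\int\log\frac{1-t+tz}{z^t}\,dQ,\qquad t=\min(v/\theta_a,1).
$$

By the weighted AM–GM inequality, the limit is nonnegative. It vanishes only at $z=1$, because $t>0$ and $\int t\,dQ<1$. It is also continuous in $(a,z)$. For any fixed $\zeta>0$, (13) therefore holds with a suitable $c_1$ unless

$$
|z-1|\le\zeta\qquad\text{and}\qquad\frac1n\sum_i(1-t_i)g_i^2\le\zeta.
$$

In this remaining case, $\Psi\ge-o(1)$ and

$$
\widetilde{\mathbb E}\|\varepsilon1_B\|_n^2=\|g1_B\|_n^2+\int_B\min(v,\theta_a)\,dQ+O(\zeta)+o(1).
$$

Choose $\zeta$ and $a-a_0$ small. Then $|\sigma^2-s_{a_0}|\le\eta/2$, so it is the second condition defining $\mathcal N_{\eta/2}$ that fails. Consequently $\widetilde{\mathbb E}\|\varepsilon1_B\|_n^2$ is bounded and differs from $\int_Bv\,dQ$ by at least $3\eta/8$.

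Under $\widetilde{\mathbb P}$, the norm $\|\varepsilon1_B\|_n$ is an $O(n^{-1/2})$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\widetilde{\mathbb P}(\Omega)\le2e^{-cn}$, which proves (13). The constant $c_1$ does not involve the prior.

**Step 3: Summing over cells.** Fix a small $\delta<c_1/8$. For $k\ge0$, let $\sigma_k=2\sqrt{\bar v}(1+\delta)^{-k}$ and $\sigma_k'=\sigma_k\sqrt{1+\delta}$. For $\sigma\in(\sigma_{k+1},\sigma_k]$, partition $\mathcal S_n$ into cells $\mathcal A$ of diameter at most $\delta\sigma_k$, as in the definition of $a$-summability, and choose representatives $f_{\mathcal A}$. For $f\in\mathcal A$,

$$
\|y-f\|_n^2\ge\frac{\|y-f_{\mathcal A}\|_n^2}{1+\delta}-\delta\sigma_k^2,
\qquad\text{so}\qquad
L(f,\sigma)\le e^{2n\delta}L(f_{\mathcal A},\sigma_k').
$$

If $\mathcal A\times(\sigma_{k+1},\sigma_k]$ meets $\mathcal N_\eta^c$, then $(f_{\mathcal A},\sigma_k')\notin\mathcal N_{\eta/2}$ for small $\delta$. Subadditivity of $t\mapsto t^a$, together with (11) and (13), gives

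$$
\mathbb E[X^ae^S1_\Omega]\le P_ne^{2n\delta}\sum_{k\ge0}\Big(\frac2{\delta\sigma_k}\Big)^{n\eta_n}e^{-c_1n(1+|\log\sigma_k'|)}\le P_ne^{-c_1n/2}
$$

for large $n$. By Markov's inequality and (12), $X\le e^{-n(\Gamma_a+c_1/3)}$ with probability tending to one. Choose $a$ so that $|\Gamma_a-\Gamma_{a_0}|\le c_1/12$, and set $c_*=c_1/12$. Then $X/Z_n\to0$. ∎

### A.4 Proofs of the theorems

If $a_0v_{\max}\le\bar v$, then $\theta_{a_0}=\bar v/a_0\ge v_{\max}$, $s_{a_0}=\bar v$ and $\Gamma_{a_0}=\bar\Gamma$. Lemmas A1 and A4, with $B=[0,1]^p$, then give consistency whenever the prior is $a$-summable for all $a\in(a_0,1)$.

**Proof of Theorem 3.** Choose any $a_0<\bar v/v_{\max}$ and apply Lemma A3. ∎

**Proof of Theorem 1.** If $\kappa=\infty$, argue as for Theorem 3. If $\kappa<\infty$ and $v_{\max}\le(1+\kappa)\bar v$, take $a_0=1/(1+\kappa)$ and apply Lemma A3.

Now suppose $v_{\max}>(1+\kappa)\bar v$. Dyadic averages of $v$ converge to $v$ almost everywhere, so some dyadic cube $B$ has $v_B>(1+\kappa)\bar v$. Apply Lemma A2 with $N_B=1$ on this cube and zero elsewhere. The level (8) equals

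$$
\bar\Gamma+\tfrac12Q(B)D\gamma\,(1+\kappa-v_B/\bar v)+O(\gamma^2). \tag{14}
$$

This is below $\bar\Gamma$ for small $\gamma$, and Lemma A1 applies. ∎

**Proof of Theorem 2.** Let $a_0=1/(1+\kappa)$, so that $\theta=\theta_{a_0}$. Take $c_*$ from Lemma A4. In Lemma A2, choose

$$
N_{B'}=\Big\lfloor\frac{\log_+(v_{B'}/\theta)}{D\gamma}\Big\rfloor
$$

for each cube $B'$ of the partition. As $\gamma$ and the mesh tend to zero, bounded convergence shows that (8) tends to $\Gamma_{a_0}$. Fix them so that (8) is at most $\Gamma_{a_0}+c_*$, and put $M_0=2+\max_{B'}N_{B'}$. For every fixed $M\ge M_0$, Lemmas A2, A3 and A4 give (3). ∎

**Proof of Theorem 4.** In both parts, the first tree approximates $f_0$ as in Lemma A1, and a single leaf of the second tree fits the noise. All unused outer weights are held near zero, which costs a factor $e^{-o(n)}$ in prior probability. If the chosen leaf contains $m$ points, Lemma 1 applies once its scale exceeds $Ce^{mr/p}$. This event has prior probability at least $ce^{-mr\nu/p}$.

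(a) Choose a dyadic cube with $v_B>\bar v$, and then an integer $D_0$ with $v_B>(1+\nu/(D_0p))\bar v$. Make $B$ a leaf, with cutpoints accurate to $1/n$ as in Lemma A2. Apply Lemmas 1 and 2 to $D_0$ of its units. The total prior probability is at least $\exp\{-mr(D_0+\nu/p)-o(n)\}$, where $m/n\to Q(B)$. By (6), the level (14) is attained with $D_0$ and $\nu/(D_0p)$ in place of $D$ and $\kappa$. Lemma A1 applies.

(b) Let $\mathsf n_s$ be the $\mathcal N(0,s)$ density. For small $\beta>0$, put $s=\bar v-\beta^2/2$ and

$$
g_\beta(\varepsilon)=\frac1{2\pi}\int_0^{2\pi}\mathsf n_s(\varepsilon-\beta\cos u)\,du,\qquad
h(\varepsilon,u)=\frac{\mathsf n_s(\varepsilon-\beta\cos u)}{g_\beta(\varepsilon)}.
$$

Define $I$ and $\Delta$ from $(h,\beta)$ as in Definition 1. Since $\frac12\log(e\Delta)\le\frac12\log s+\Delta/(2s)$,

$$
\tfrac12\log(e\Delta)+I\le\bar\Gamma-\mathbb E\log\frac{g_\beta(\varepsilon)}{\mathsf n_{\bar v}(\varepsilon)}.
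$$

The characteristic function of $g_\beta$ is $e^{-\bar vt^2/2}(1-\beta^4t^4/64)$, up to an error of order $\beta^6$ in $L^1(dt)$. Fourier inversion gives $g_\beta=\mathsf n_{\bar v}-\beta^4\mathsf n_{\bar v}^{(4)}/64+O(\beta^6)$ uniformly. Because the noise is bounded,

$$
\mathbb E\log\frac{g_\beta(\varepsilon)}{\mathsf n_{\bar v}(\varepsilon)}=\frac{\beta^4(3\bar v^2-\mathbb E\varepsilon^4)}{64\,\bar v^4}+O(\beta^6).
$$

Fix $\beta$ for which this is positive, so that $\frac12\log(e\Delta)+I<\bar\Gamma$.

On the support of the noise, $h$ is continuous, even in $u$, and bounded away from zero. Its Fejér means in $u$ are therefore channels and converge uniformly to $h$. Fix one for which the strict inequality persists.

Take the second tree to be a single leaf. Lemma 1 and (6) show that $\frac12\log(e\Delta)+(1+\nu/p)I$ is attained. The channel depends only on the noise law, so this level is below $\bar\Gamma$ once $p$ exceeds a constant depending only on that law and $\nu$. Lemma A1 completes the proof. ∎
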